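\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\DLPA}{\textsf{DL-PA}\xspace}
\newcommand{\DCLPC}{\textsf{DCL-PC}\xspace}
\newcommand{\mv}{\mathsf{move}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\MCn}{\mathit{MC}^{\mathrm{name}}}
\newcommand{\len}{\mathit{len}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\price}{\mathit{price}}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{\DLPA with one named program: model checking needs nearly cubic
Turing machine time and cubic monotone space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove two unconditional lower bounds for model checking in Dynamic Logic of
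Propositional Assignments (\DLPA), when the input may name one program and use
it several times. First, on inputs of $n$ symbols, deterministic multitape
Turing machines need $\Omega(n^3/\log n)$ steps, and deterministic
random-access machines with logarithmic words need $\Omega(n^2/\log n)$ steps.
These bounds also hold for \DCLPC with one named program, and for CTL over
Boolean NuSMV models in their ordinary syntax. Second, let the named program be
a black-box relation on $k$ variables. For a fixed formula with $h$ nested
stars, where $h\le 2^{\varepsilon k}$, monotone switching networks need space
$\Omega(hk^2)$. This matches the PSPACE procedure of Balbiani, Herzig,
Schwarzentruber and Troquard up to a constant factor. For formulas written
without names, our time bound is at most quadratic.
\end{abstract}

\section{Introduction}

Balbiani \emph{et al}~\cite{BHST} prove that model checking and satisfiability
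are in PSPACE for \DLPA and for the logic \DCLPC of~\cite{HWW}. Their procedure
treats the Kleene star by divide and conquer. They also refute the proof of
EXPTIME-hardness given in~\cite{BHT}. That claim would have implied an
unconditional lower bound on running time, whereas PSPACE-hardness alone
implies none. We ask what lower bound can be recovered, and whether divide and
conquer can be improved.

We take our setting from the refuted reduction. It defines a program $\mv$ once
and then uses that name several times. In~\cite{BHST} it is tested by rewriting
it as a CTL formula over a NuSMV model, where the transition relation is also
given only once. The PSPACE procedure applies to such inputs without change.
With $k$ variables it uses $O(k^2)$ bits for each of $h$ nested stars, and an
input of $n$ symbols can have both $h$ and $k$ linear in $n$. We show that the
product $hk^2$ is also a lower bound, for time up to a logarithm and for
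monotone space up to a constant. More precisely:
\begin{itemize}
\item With one named program, \DLPA model checking needs $\Omega(n^3/\log n)$
steps on deterministic multitape Turing machines, and $\Omega(n^2/\log n)$
steps on deterministic random-access machines with logarithmic words. So do the
corresponding problems for satisfiability and for \DCLPC, and so does CTL model
checking of Boolean NuSMV models (Theorems~\ref{thm:time} and~\ref{thm:ram},
Corollary~\ref{cor:time}).
\item Without names, formulas of length $L$ with $k$ variables need
$\Omega(Lk/\log k)$ Turing machine steps, provided $ck\le L\le2^{\varepsilon k}$
for suitable constants (Corollary~\ref{cor:time}).
\item For \DLPA with one name, a time lower bound with an exponent above $3$
would give a lower bound with an exponent above $1$ for quantified Boolean
formulas, QBF (Proposition~\ref{prop:barrier}).
\item If the transition relation is a black box and $h\le2^{\varepsilon k}$,
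then the monotone space complexity of our formula with $h$ nested stars is
$\Theta(hk^2)$ (Theorem~\ref{thm:space}). So the procedure of~\cite{BHST} is
optimal among monotone procedures on these formulas. So is the bound
$O(h\log^2(hN))$ of Kupferman, Vardi and Wolper~\cite{KVW} for CTL formulas of
length $h\le N^{\varepsilon}$ on $N$ states.
\end{itemize}

\medskip

The best earlier time bound that we know for these problems comes from
Williams~\cite{Wil}. Building on Cook and Mertz~\cite{CM}, he simulates
multitape time $t$ in space $O(\sqrt{t\log t})$. Hence a problem that is hard
for linear space under quasi-linear reductions needs time $n^{2-o(1)}$. Wehar
obtained such a bound for intersection of finite automata
(see~\cite[Section~1]{BM}). Balasubramanian and Majumdar~\cite{BM} prove
polynomial lower bounds for pushdown problems by another route. We pass the
exponent $2$ by applying Williams's theorem once inside each star. Cutting a
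computation into blocks, each handled by one very wide parallel step, is an idea
of Dymond and Tompa~\cite{DT}, which Mak~\cite{Mak} used for random-access
machines.

For monotone space, the case $h=1$ is essentially Potechin's theorem on directed
connectivity~\cite{Pot}. Raz and McKenzie~\cite{RM} and Chan and
Potechin~\cite{CP} give bounds of order $h\log N$ for $h$ layers of inferences.
We obtain $h\log^2N$ from a graph that consists of nested paths and has a large
reversible pebbling price. The road graphs of~\cite{CLNV} have a comparable
price, but their paths depend on each other cyclically and so are not nested.
The passage from pebbling to monotone space is known~\cite{CP,PR,dR}. We prove
the version that we need. The only substantial result that our lower bounds use
without proof is Williams's theorem.

\section{Named programs and nested stars}

Logarithms are to base $2$.

\subsection{The logic \DLPA}

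\paragraph{Syntax}
Programs and formulas are given by
\[
\alpha ::= +p \mid -p \mid \alpha;\alpha \mid \alpha\cup\alpha \mid
\alpha^\star \mid \phi? \qquad\qquad
\phi ::= p \mid \bot \mid [\alpha]\phi .
\]
We abbreviate $\neg\phi=[\phi?]\bot$, $\phi\to\psi=[\phi?]\psi$,
$\dia\alpha\phi=\neg[\alpha]\neg\phi$, $\phi\wedge\psi=\dia{\phi?}\psi$ and
$\phi\vee\psi=\neg\phi\to\psi$. The number of symbols of an expression is
written $\len(\cdot)$. In an input of $n$ symbols, variables have indices of
$O(\log n)$ bits.

\paragraph{Semantics}
A valuation is a set of variables. The program $+p$ inserts $p$ and $-p$ removes
it. The constructs $;$, $\cup$ and $\star$ denote composition, union and
reflexive transitive closure. The test $\phi?$ is the identity on the valuations
satisfying $\phi$. Finally, $U\models[\alpha]\phi$ if every $\alpha$-successor
of $U$ satisfies $\phi$.

\paragraph{Model checking with one name}
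The problem $\MCn$ is the following.
\begin{description}
\item[input:] a valuation $U$, a program $\pi$, and a formula $\phi$ that may
contain the extra atomic program $\mv$;
\item[output:] \emph{yes} if $U\models\phi$ when $\mv$ is read as $\pi$,
\emph{no} otherwise.
\end{description}
The valuation is restricted to the variables of $\pi$ and $\phi$, and the size
of the input is $n=\len(\pi)+\len(\phi)$.

\subsection{A family of formulas}

Let $X$ be a finite set of variables that includes $\call$, $\ask$ and $\acc$,
and let $X'$ consist of primed copies. A propositional formula $\Phi$ over
$X\cup X'$ defines a transition system. Its \emph{states} are the subsets of
$X$, and $U\to V$ if $U\cup V'\models\Phi$. We speak of call states, ask states
and acc states according to the variables they contain. Let $\pi_\Phi$ be the
program that successively runs
\begin{enumerate}
\item $+x'\cup-x'$, for each $x\in X$;
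\item $\Phi?$;
\item $\bigl((x'?;+x)\cup(\neg x'?;-x)\bigr);-x'$, for each $x\in X$.
\end{enumerate}
From a state $U$, it leads exactly to the states $V$ with $U\to V$. Its length
is $\len(\Phi)+O(|X|)$. We define
\begin{align*}
\chi_0&=\bot,\\
\chi_{i+1}&=\call\wedge\dia{\mv}
\dia{\bigl((\neg\call\wedge(\ask\to\dia{\mv}\chi_i))?;\mv\bigr)^\star}\acc ,
\end{align*}
and we read $\mv$ as $\pi_\Phi$. The formula $\chi_h$ has length $O(h)$. Its
meaning is as follows.
\begin{quote}
$(\ast)$\quad A state $U$ satisfies $\chi_{i+1}$ iff it is a call state and
there is a path $U\to U_0\to\dots\to U_r$ to an acc state such that, for all
$t<r$, the state $U_t$ is not a call state and, if it is an ask state, has a
successor satisfying $\chi_i$.
\end{quote}
In particular, only call states satisfy any $\chi_i$.

\subsection{Connection with CTL and \DCLPC}\label{sec:forms}

A \emph{$(k,h)$-instance} is a triple $(\Phi,U,h)$ with $\len(\pi_\Phi)\le k$.
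It asks whether $U\models\chi_h$. It involves at most $k$ variables, and it can
be written in three forms.
\begin{enumerate}
\item \emph{In full}: substitute $\pi_\Phi$ for $\mv$. This is an input of the
model checking problem of~\cite{BHST}, of length $O(hk)$.
\item \emph{With a name}: as an input of $\MCn$, of size $O(h+k)$.
\item \emph{In CTL}: take the Boolean NuSMV model with initial state $U$ and
transition constraint $\Phi$, and use
\[
\chi_{i+1}=\call\wedge\mathsf{EX}\,\mathsf{E}
\bigl[(\neg\call\wedge(\ask\to\mathsf{EX}\,\chi_i))\ \mathsf{U}\ \acc\bigr].
\]
The size is again $O(h+k)$. To make the relation total, use
$\Phi\vee\bigwedge_{x\in X}\neg x'$. In the systems of Section~\ref{sec:time}
the empty state has no other successor, so no $\chi_i$ changes its value.
\end{enumerate}
The first two forms have variants of the same size, up to a constant factor.
For satisfiability, prefix the formula by the program that gives each variable
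its value in $U$. For \DCLPC with two agents, represent `$p$ is true' by `agent
$1$ controls $p$'. That is, replace the formula $p$ by
$\Diamond_1p\wedge\Diamond_1\neg p$, the program $+p$ by
$(1\leadsto_p1)\cup(2\leadsto_p1)$, and $-p$ by
$(1\leadsto_p2)\cup(2\leadsto_p2)$. The word \emph{form} will cover these
variants too.

Given $\Phi$, $U$ and $h\le2^k$, a multitape Turing machine prints any of the
forms in $O(hk\log^2k)$ steps. It prints the second and third in
$O((h+k)\log^2(h+k))$ steps, and they occupy $O(h+k\log k)$ bits.

\section{On the resources used by the procedure of~\cite{BHST}}\label{sec:upper}

The procedure consists of three functions. The function $MOD$ evaluates a
formula at a valuation, $REL$ evaluates a program at two valuations, and $ITE$
does the same for the $d$-th power of a program, where $d<2^k$ and $k$ is the
number of variables. Each has a polarity bit, which says whether truth or
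falsity is to be checked. A call that is not a base case is a conjunction or a
disjunction, over at most one $k$-bit string, of a conjunction or disjunction of
at most two further calls. Every recursive call moves to a proper subexpression,
with one exception: $ITE$ calls itself with $d-1$ if $d$ is odd, and with $d/2$
if $d$ is even and positive. The following is implicit in
\cite[Claims~1 and~2]{BHST}.

\begin{proposition}\label{prop:upper}
$\MCn$ is decidable in deterministic space $O(n^3)$, and in alternating time
$O(n^3)$.
\end{proposition}

\begin{proof}
A chain of calls descends through $\phi$ and possibly then through $\pi$. So it
moves to a proper subexpression at most $n$ times, with $O(k)$ calls of $ITE$
between two such moves. This makes $O(nk)$ calls of $O(k+\log n)$ bits each, and
$k\le n$. The space bound follows.

An alternating machine follows a single chain and keeps only the current call.
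It spends $O(k)$ steps per call on the valuations and on $d$, and $n\polylog n$
steps on each move to a subexpression. The total is
$O(nk^2)+n^2\polylog n=O(n^3)$.
\end{proof}

A polynomial translation of \DLPA into QBF was presented by Saffidine and
Herzig~\cite{Saf}. We return to the size of such translations in
Proposition~\ref{prop:barrier} and Corollary~\ref{cor:qbf}.

\section{A lower bound on time}\label{sec:time}

The main result of this section is the following.

\begin{theorem}\label{thm:time}
Fix one of the forms of Section~\ref{sec:forms}, and let $A$ be a deterministic
multitape Turing machine that decides the instances written in this form. There
is $\varepsilon>0$ such that, for all large $k$ and all
$1\le h\le2^{\varepsilon k}$, the machine $A$ takes at least
$\varepsilon hk^2/\log k$ steps on some $(k,h)$-instance.
\end{theorem}

It will follow from Lemmas~\ref{lem:compile} and~\ref{lem:simulate} by
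diagonalization. Suitable choices of $h$ and $k$ give:

\begin{corollary}\label{cor:time}
On deterministic multitape Turing machines:
\begin{enumerate}
\item $\MCn$ and CTL model checking of Boolean NuSMV models need
$\Omega(n^3/\log n)$ steps on inputs of at most $n$ symbols, and
$\Omega(m^3/\log^3m)$ steps on inputs of at most $m$ bits.
\item \DLPA model checking without names needs $\Omega(Lk/\log k)$ steps on
formulas of length at most $L$ with at most $k$ variables, when
$ck\le L\le2^{\varepsilon k}$. Here $c$ is an absolute constant and
$\varepsilon>0$ depends on the machine.
\end{enumerate}
Both statements extend to the variants for satisfiability and for \DCLPC.
\end{corollary}

\begin{proof}
For (1), take $h=k=\Theta(n)$, or $h=\Theta(m)$ and $k=\Theta(m/\log m)$. For
(2), take $h=\lfloor L/(ck)\rfloor$.
\end{proof}

\subsection{Checkers}

A \emph{checker} is a fixed nondeterministic Turing machine $R$ of the following
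kind. Its input is a binary string, which we call an \emph{assertion}. On an
assertion of length $s$ it works in space $O(s)$. At any moment it may write
down another assertion of length $s$, \emph{assume} it, and continue. We let
$D_0=\emptyset$, and we let $D_{i+1}$ be the set of assertions on which $R$ has
an accepting run that assumes only members of $D_i$.

\begin{lemma}\label{lem:compile}
For every checker $R$ there is a constant $c$ with the following property. For
every $s\ge1$ there are a formula $\Phi_s$ with $\len(\pi_{\Phi_s})\le cs$, and
states $U_y$ for $y\in\{0,1\}^s$, such that for all $i$,
\[
U_y\models\chi_i\quad\text{iff}\quad y\in D_i .
\]
For fixed $R$, both $\Phi_s$ and $U_y$ can be printed in $O(s\log^2(s+1))$
steps, by one machine that is given a description of $R$.
\end{lemma}

\begin{proof}
Implement $R$ by a one-tape machine $R'$ that stays within $s$ cells and two end
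markers, using several tracks and a larger alphabet. One track is the
\emph{query track}. The machine $R'$ has three special control states.
\begin{itemize}
\item From $\call$, it moves the query track to the input track, erases
everything else, and starts $R$.
\item To assume an assertion, it writes it on the query track, records on the
tape the control state in which $R$ will resume, and enters $\ask$. From $\ask$
there are two choices, neither of which changes the tape or moves the head. One
enters $\call$ and the other resumes $R$. There is no other way to enter
$\call$.
\item When $R$ accepts, it enters $\acc$ and stops.
\end{itemize}

Let $X$ contain one variable for each control state, a variable $\mathsf{hd}_j$
for each cell $j$, and one variable for each pair of a cell and a tape symbol.
Configurations are coded as states in the evident way. Consider a transition of
$R'$ from $q$ to $\tilde q$ that reads $a$, writes $\tilde a$ and moves by
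$d\in\{-1,0,1\}$. Associate with it the conjunction of these conditions:
\begin{itemize}
\item $q$ is true, and $\tilde q$ is the only primed control state that is true;
\item for each cell $j$, $\mathsf{hd}'_j\leftrightarrow\mathsf{hd}_{j-d}$, where
the right side is $\bot$ if $j-d$ is not a cell;
\item for each cell $j$, if $\mathsf{hd}_j$ is true then cell $j$ holds $a$ and
its primed copy holds exactly $\tilde a$, and otherwise the primed copy agrees
with cell $j$.
\end{itemize}
This takes $O(1)$ symbols per cell. Let $\Phi_s$ be the disjunction over the
finitely many transitions. The successors of the code of a configuration are
then exactly the codes of its successors. Let $U_y$ code the configuration in
state $\call$ with $y$ on the query track, the other tracks blank and the head
on the first cell. Printing $\Phi_s$ and $U_y$ takes a constant number of passes
over the cell indices.

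We show by induction on $i$ that any configuration in state $\call$ with $y$ on
the query track satisfies $\chi_i$ iff $y\in D_i$. The case $i=0$ is trivial.
The paths from this configuration to $\acc$ that do not enter $\call$ again are
the accepting runs of $R$ on $y$. The ask states on such a path correspond to
the assumptions of the run. An ask state has exactly one successor that is a
call state, and this successor has the assumed assertion on its query track. So
$(\ast)$ and the induction hypothesis for $i$ give the statement for $i+1$.
\end{proof}

\subsection{Description of the simulation}

We use Williams's theorem~\cite[Thm.~1.1]{Wil}: for every $t(n)\ge n$, a
language decided by a deterministic multitape Turing machine in time $O(t(n))$
is decided in deterministic space $O(\sqrt{t(n)\log t(n)})$. The read-only input
is not counted in the space. We need only the case $t(n)=n$.

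\begin{lemma}\label{lem:simulate}
For every deterministic multitape Turing machine $M$ there is a checker with the
following property. Let $s$ be large, $b=\lfloor s^2/\log s\rfloor$,
$1\le h\le2^{s/8}$ and $|w|\le s/8$. Then the assertion $(w,h,0,0,0)$, padded to
length $s$, belongs to $D_h$ iff $M$ accepts $w$ within $hb$ steps.
\end{lemma}

We let $M$ repeat its last configuration once it has halted. We give it an extra
blank tape, numbered $0$, whose head stays on cell $0$. The \emph{entry}
$C_t(\tau,j)$ consists of the symbol in cell $j$ of tape $\tau$ after $t$ steps
on $w$, together with the control state if the head of that tape is on that
cell. We number the finitely many possible entries so that $0$ stands for a
blank with the accepting state. Thus $M$ accepts within $t$ steps iff
$C_t(0,0)=0$.

An assertion is a tuple $(w,i,\tau,j,\sigma)$ with $|w|\le s/8$,
$1\le i\le2^{s/8}$ and $|j|\le2^{s/4}$. We call $i$ its \emph{level}, and we
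call it \emph{true} if $C_{ib}(\tau,j)=\sigma$. For large $s$ such a tuple fits
into $s$ bits, and $ib\le2^{s/4}$. The fields are coded in a way that does not
depend on $M$.

A \emph{window word} lists, for each tape, $2b+1$ consecutive entries centred on
the head. One of these entries is marked, and the list is followed by one more
entry $\sigma$. Let $K$ be the language of window words, for all values of $b$,
in which the marked cell has the entry $\sigma$ after $b$ steps of $M$. This is
well defined, since no head can leave its window in $b$ steps. A multitape
machine decides $K$ in linear time: it checks the format, copies the windows to
separate tapes, writes $b$ in unary, and simulates $b$ steps. By Williams's
theorem, some deterministic machine $S$ decides $K$ in space
$O(\sqrt{b\log b})=O(s)$.

On the assertion $(w,i,\tau,j,\sigma)$ the checker uses a subroutine
$\mathit{read}(\tau',j')$, which is meant to return $C_{(i-1)b}(\tau',j')$.
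\begin{itemize}
\item If $i=1$, it computes this entry of the initial configuration from $w$.
\item If $i>1$, it guesses an entry $\sigma'$, assumes
$(w,i-1,\tau',j',\sigma')$, and returns $\sigma'$.
\end{itemize}
The checker proceeds as follows.
\begin{enumerate}
\item For each tape, find the head by reading the cells from $-(i-1)b$ to
$(i-1)b$, and store its position. Reject if a head is not found.
\item If $j$ is at distance more than $b$ from the head of tape $\tau$, accept
iff $\mathit{read}(\tau,j)=\sigma$.
\item Otherwise consider the window word around the stored positions, with cell
$j$ of tape $\tau$ marked and with last entry $\sigma$. Run $S$ on this word
without writing the word down: each symbol that $S$ inspects is obtained by a
call of $\mathit{read}$. Accept iff $S$ does.
\end{enumerate}
The checker stores two assertions, a constant number of positions, and the
configuration of $S$. This is $O(s)$ bits. A run in which wrong guesses make $S$
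exceed its space bound is rejected.

\subsection{Soundness and completeness}

\begin{proof}[Proof of Lemma~\ref{lem:simulate}]
Consider the run in which every call of $\mathit{read}$ returns the correct
entry. Step~1 finds the heads at time $(i-1)b$. Step~2 is correct because a cell
at distance more than $b$ from the head is not visited during the next $b$
steps. Step~3 is correct by the definition of $K$. So this run accepts iff the
assertion is true. It is also the only run all of whose assumptions are true.

By induction on $r$, it follows that every assertion in $D_r$ is true. The
correct run assumes nothing at level $1$, and assumes only true assertions of
level $i-1$ at level $i>1$. By induction on $i$, every true assertion of level
$i$ is in $D_i$. Hence $(w,h,0,0,0)\in D_h$ iff $C_{hb}(0,0)=0$.
\end{proof}

\subsection{Diagonalization}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
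We define a machine $M$ from $A$. Its input is $w=(e,s,h)$, where $e$ describes
a checker and $s,h$ are in binary. It forms the assertion $y=(w,h,0,0,0)$ of
length $s$. It prints, in the chosen form, the instance $I=(\Phi_s,U_y,h)$ that
Lemma~\ref{lem:compile} gives for the checker $e$. It then runs $A$ on $I$, and
accepts iff $A$ rejects.

Now let $e$ describe the checker that Lemma~\ref{lem:simulate} gives for $M$,
and let $c$ be its constant in Lemma~\ref{lem:compile}. There is no circularity,
because $e$ is an input of $M$ and not a part of it. For large $k$ put
$s=\lfloor k/c\rfloor$, and let $1\le h\le2^{s/16}$. Then
$|w|\le s/16+O(\log s)\le s/8$, and $I$ is a $(k,h)$-instance. By the two
lemmas,
\[
I\text{ is true}\quad\text{iff}\quad M\text{ accepts }w\text{ within }hb
\text{ steps},\qquad b=\lfloor s^2/\log s\rfloor .
\]
Apart from running $A$, the machine $M$ takes $O(hs\log^2s)$ steps, which is
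less than $hb/2$ for large $s$. Suppose that $A$ takes at most $hb/2$ steps on
$I$. Then $M$ halts within $hb$ steps, so $I$ is true iff $A$ rejects $I$. This
contradicts the correctness of $A$. Hence $A$ takes more than
$hb/2=\Omega(hk^2/\log k)$ steps.
\end{proof}

\subsection{Random-access machines}

Here a random-access machine (RAM) is deterministic, has a fixed program with
the usual arithmetic, bitwise and addressing instructions, and has words and
addresses of length logarithmic in the input length. Williams's theorem is not
known for this model, but nesting still gives one factor of $n$.

\begin{theorem}\label{thm:ram}
Let $A$ be a RAM that decides the instances written with a name, or those
written in CTL. For all large $n$, it takes $\Omega(n^2/\log n)$ steps on some
$(n,n)$-instance.
\end{theorem}

\begin{proof}
Define $M$ as before, but as a RAM whose word length $\lambda$ is part of its
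input $w=(e,s,h,\lambda)$. We take $\lambda=O(\log n)$ large enough for $M$ to
print the instance and to simulate $A$ with constant overhead. Regard the
registers and the program counter of $M$ as memory cells, and reserve a cell
that records acceptance.

Put $b=\lfloor s/\lambda\rfloor$. An assertion $(w,i,j,\sigma)$ now says that
cell $j$ holds $\sigma$ after $ib$ steps. The checker simulates the $b$ steps
that follow time $(i-1)b$, and keeps a list of the writes made in these steps.
When it needs a cell, including cell $j$ at the end, it takes the latest value
in the list. If there is none, it calls $\mathit{read}$ as before. The list has
$O(b\lambda)=O(s)$ bits, and one instruction is simulated in space $O(\lambda)$.
The two inductions in the proof of Lemma~\ref{lem:simulate} apply unchanged. So
the assertion of level $h$ stating that $M$ has accepted is in $D_h$ iff $M$
accepts within $hb$ steps.

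Take $h=n$ and $s=\lfloor n/c\rfloor$. Printing takes $O(n\log^2n)$ steps,
whereas $hb=\Omega(n^2/\log n)$. As in the previous proof, $M$ cannot halt
within $hb$ steps. So $A$ takes $\Omega(hb)$ steps.
\end{proof}

\subsection{The exponent 3}

The true time complexity of $\MCn$ is presumably exponential. The next
proposition shows what it would take to raise the exponent in our lower bound,
or to lower it in Proposition~\ref{prop:upper}. Machines are multitape Turing
machines.

\begin{proposition}\label{prop:barrier}
Let $\gamma\ge1$.
\begin{enumerate}
\item If QBF is decidable in deterministic time $O(m^\gamma)$, then $\MCn$ is
decidable in deterministic time $n^{3\gamma}\polylog n$.
\item If $\MCn$ is decidable in alternating time $O(n^\gamma)$, then every
language in deterministic time $O(m^3)$ is in alternating time
$m^\gamma\polylog m$. The same holds with deterministic space in place of
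alternating time.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) An alternating computation of $T$ steps amounts to $O(T)$ quantified choice
bits followed by a deterministic computation of $O(T)$ steps. By~\cite{PF}, the
latter is a circuit with $O(T\log T)$ gates, which can be printed in time
$T\polylog T$. Quantifying the values of the gates existentially gives a QBF of
length $T\polylog T$. By Proposition~\ref{prop:upper} we may take $T=O(n^3)$.

(2) Apply Lemmas~\ref{lem:compile} and~\ref{lem:simulate} to an input of length
$m$, with $s=8m$ and with $h=O(m\log m)$ so large that $hb$ exceeds the running
time. The resulting input of $\MCn$ has size $O(m\log m)$ and is printed in time
$m\polylog m$.
\end{proof}

By (1), a lower bound $n^{3+\delta}$ for $\MCn$ gives a lower bound
$m^{1+\delta'}$ for QBF. We know of no such bound. By (2), alternating time
$n^{3-\delta}$ for $\MCn$ gives a polynomial speed-up of deterministic time by
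alternation, where Dymond and Tompa~\cite{DT} save a logarithmic factor. The
same conclusion follows from a translation into QBF computable in time
$n^{3-\delta}$, since QBF is in quasi-linear alternating time. Space
$n^{3/2-\delta}$ for $\MCn$ would improve Williams's theorem by a polynomial
factor.

\section{A lower bound on monotone space}\label{sec:space}

We now treat $\Phi$ as a black box. Let $|X|=k$. The truth table of $\Phi$ has
one bit for each possible transition between the $2^k$ states. Let $f_{k,h}$ be
the Boolean function of these bits that tells whether the state $\{\call\}$
satisfies $\chi_h$. By $(\ast)$, it is monotone.

A \emph{monotone switching network} is an undirected multigraph with two
terminals, whose edges, called \emph{wires}, are labelled by input bits. It
accepts an input if the terminals are connected by wires whose labels are $1$.
Its \emph{space} is the logarithm of its number of wires. This is the usual
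monotone analogue of deterministic space~\cite{Pot,CP}. A monotone formula is a
series-parallel network with one wire per leaf.

\begin{theorem}\label{thm:space}
There is $\varepsilon>0$ such that, for all large $k$ and all
$1\le h\le2^{\varepsilon k}$, the least space of a monotone switching network
for $f_{k,h}$ is $\Theta(hk^2)$. The upper bound is attained by the procedure
of~\cite{BHST}.
\end{theorem}

The lower bound will be obtained from Lemmas~\ref{lem:price},
\ref{lem:rank} and~\ref{lem:systems}. It has the following consequence for
translations into QBF, which may use any number of fresh variables.

\begin{corollary}\label{cor:qbf}
Let $k$ and $h$ be as in Theorem~\ref{thm:space}. Consider a closed QBF over
$\wedge,\vee,\neg$ with extra atoms, each of which applies $\Phi$ to $2k$
literals or constants and occurs under an even number of negations. Suppose that
it defines $f_{k,h}$ for all $\Phi$. If it has length $L$ and $q$ quantifiers,
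then $q+\log L=\Omega(hk^2)$.
\end{corollary}

\begin{proof}
Expanding the quantifiers gives a monotone formula with at most $L2^q$ leaves.
\end{proof}

\subsection{A graph of nested paths}

Fix $g\ge5$ and $1\le h\le2^{g/2}$, so that $hg<2^g$. Put $\ell=4^g$. Let $H$ be
the set of triples $(i,j,t)$ with $1\le i\le h$ and $1\le j,t\le\ell$. The
vertex $v=(i,j,t)$ has the predecessors
\[
v^-=(i,j,t-1)\ \text{ if }t>1,\qquad\qquad
v^{\downarrow}=(i-1,t,\ell)\ \text{ if }i>1 .
\]
We write $\pred(v)$ for the set of these. The vertices $(i,j,\cdot)$ form a
path, which we call \emph{row $(i,j)$}. Thus the $t$-th vertex of a row depends
on the end of row $t$ of the level below. The graph is acyclic. Put
$z=(h,1,\ell)$.

Let $F\subseteq H$. An \emph{$F$-move} adds to a set $P\subseteq H\setminus F$,
or removes from it, one vertex $v\notin F$ with $\pred(v)\subseteq P\cup F$. We
also allow moves that do nothing. Every move can be undone. For $c\notin F$, let
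$\price(F,c)$ be the least $r$ such that some sequence of $F$-moves leads from
$\emptyset$, through sets of size at most $r$, to a set $P$ with
$\pred(c)\subseteq P\cup F$. This is the reversible pebble game with the
vertices of $F$ given for free. Two facts are immediate.
\begin{itemize}
\item[(P1)] $\price(F,c)\ge1$ iff $\pred(c)\not\subseteq F$.
\item[(P2)] If some path from $c'$ to $c$ lies outside $F$, then
$\price(F,c)\ge\price(F,c')$. Indeed, each vertex of the path before $c$ must be
added at some time.
\end{itemize}
The next lemma is one direction of Chan's theorem that reversible pebbling is
equivalent to the Dymond--Tompa game~\cite{Chan}.

\begin{lemma}\label{lem:split}
If $\price(F,c)=r\ge1$, then there is $v\notin F\cup\{c\}$ with
$\price(F,v)\le r-1$ and $\price(F\cup\{v\},c)\le r-1$.
\end{lemma}

\begin{proof}
Take an optimal sequence $\emptyset=P_0,\dots,P_T$. Deleting all vertices that
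are not proper ancestors of $c$ keeps it legal, so we assume that none occurs.
We have $P_T\ne\emptyset$. Let $\tau$ be least such that
$P_\tau\cap\dots\cap P_T\neq\emptyset$. Then $\tau\ge1$, and this intersection
consists of the single vertex $v$ added at step $\tau$.

The sets $P_\tau\setminus\{v\},\dots,P_T\setminus\{v\}$ form a sequence of
$(F\cup\{v\})$-moves. They have size at most $r-1$, and no vertex lies in all of
them. Let $u$ be the last vertex, in a topological order, that occurs in this
sequence. No move in the sequence needs $u$ as a predecessor, so deleting $u$
from every set gives another legal sequence. It shares with the old one a set
that did not contain $u$, and again no vertex lies in all its sets. We repeat
this until only $\emptyset$ remains. Hence all the sets of the original sequence
can be reached from $\emptyset$ by $(F\cup\{v\})$-moves through sets of size at
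most $r-1$.

Reaching $P_T\setminus\{v\}$ shows $\price(F\cup\{v\},c)\le r-1$. The set
$P_\tau\setminus\{v\}$ contains $\pred(v)\setminus F$. In a sequence that
reaches it, keep only the proper ancestors of $v$. The remaining moves do not
use $v$, so they are $F$-moves. Hence $\price(F,v)\le r-1$.
\end{proof}

\begin{lemma}\label{lem:price}
If row $(i,j)$ is disjoint from $F$ and $|F|\le(h-i)g$, then
$\price(F,(i,j,\ell))\ge ig$. In particular, $\price(\emptyset,z)\ge hg$.
\end{lemma}

\begin{proof}
We argue by induction on $i$. We maintain a set $F'$ and a \emph{segment}, which
is a set of consecutive vertices of row $(i,j)$ disjoint from $F'$. Let $c$
denote the last vertex of the segment. Initially $F'=F$ and the segment is the
whole row.

As long as the segment has at least two vertices, $\price(F',c)\ge1$ by (P1),
and Lemma~\ref{lem:split} supplies a vertex $v$. We then do one of the
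following.
\begin{itemize}
\item If $v$ is outside the segment, add $v$ to $F'$.
\item If the part of the segment up to and including $v$ is at least half of it,
keep that part. Then $v$ becomes the last vertex.
\item Otherwise add $v$ to $F'$ and keep the part after $v$.
\end{itemize}
In every case $\price(F',c)$ drops by at least $1$, the set $F'$ gains at most
one vertex, and at least half of the segment remains. Since $\ell=4^g$, we can
do this $g$ times. At the end the segment has at least $2^g$ vertices, and
\[
\price(F,(i,j,\ell))\ge g+\price(F',c),\qquad |F'|\le(h-i+1)g<2^g .
\]
This settles the case $i=1$. Let $i>1$. The vertices $(i,j,t)$ of the segment
depend on at least $2^g$ different rows $(i-1,t)$, so one of these rows is
disjoint from $F'$. From its end there is a path to $c$ outside $F'$, which goes
to $(i,j,t)$ and then along the segment. By (P2) and the induction hypothesis,
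$\price(F',c)\ge(i-1)g$.
\end{proof}

\subsection{A matrix of large rank}

This subsection follows the method of~\cite{PR,dR}, which combines Razborov's
rank measure~\cite{Raz} with Sherstov's pattern matrices~\cite{She}. Put
\[
r=hg,\qquad m=|H|=h\ell^2,\qquad Q=m\ell,\qquad [Q]=\{1,\dots,Q\}.
\]
There is one \emph{constraint} for each $v\in H$, and one more called $\circ$.
Each constraint $\kappa$ has a scope $B_\kappa$ and a forbidden subset
$Z_\kappa\subseteq B_\kappa$:
\[
B_v=\pred(v)\cup\{v\},\quad Z_v=\pred(v),\qquad\qquad B_\circ=Z_\circ=\{z\}.
\]
A set $Z\subseteq H$ \emph{violates} $\kappa$ if $Z\cap B_\kappa=Z_\kappa$. Note
that $1\le|B_\kappa|\le3$.

Rows of the matrix are indexed by labellings $x\in[Q]^H$, and columns by
functions $y:H\times[Q]\to\{0,1\}$. For a constraint $\kappa$ and a labelling
$a\in[Q]^{B_\kappa}$, the \emph{rectangle} of $(\kappa,a)$ consists of the rows
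$x$ that extend $a$ and the columns $y$ with
\begin{equation}\label{eq:off}
\{v\in B_\kappa:y(v,a(v))=1\}=Z_\kappa .
\end{equation}

\begin{lemma}\label{lem:rank}
There is a real matrix $\Lambda$ of rank $Q^m$ whose restriction to each of
these rectangles has rank at most $2Q^m\ell^{\,2-r}$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the family of sets reachable from $\emptyset$ by
$\emptyset$-moves through sets of size less than $r$. By
Lemma~\ref{lem:price}, no member of $\mathcal P$ contains $z$. By M\"obius
inversion there is a real function $\mu$ on the subsets of $H$ such that
\[
\sum_{Z\supseteq P}\mu(Z)=\mathbf 1[P\in\mathcal P]\qquad
\text{for all }P\subseteq H.
\]
In particular $\sum_Z\mu(Z)=1$. Write $\theta_T(Z)=(-1)^{|T\cap Z|}$.

\begin{claim}\label{claim:zero}
If $T\subseteq H\setminus B_\kappa$ and $|T|\le r-4$, then the sum of
$\mu(Z)\theta_T(Z)$ over the sets $Z$ violating $\kappa$ is $0$.
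\end{claim}

The function $\theta_T$ is a linear combination of the functions
$\mathbf 1[Z\supseteq T']$ with $T'\subseteq T$, so it suffices to treat these.
For $\kappa=\circ$ the sum is $\mathbf 1[T'\cup\{z\}\in\mathcal P]=0$. For
$\kappa=v$ it is
\[
\mathbf 1[T'\cup\pred(v)\in\mathcal P]
-\mathbf 1[T'\cup\pred(v)\cup\{v\}\in\mathcal P].
\]
These two sets have size less than $r$ and differ by one move, so the difference
is $0$. This proves the claim.

Put $p=\theta_H\mu$, and write $p=\sum_S\hat p(S)\theta_S$. The top coefficient
is $\hat p(H)=2^{-m}\sum_Z\mu(Z)\ne0$. Define
\[
\Lambda[x,y]=p(\{v:y(v,x(v))=1\})
=\sum_{S\subseteq H}\hat p(S)\prod_{v\in S}(-1)^{y(v,x(v))}.
\]
Regard each row as a function of $y$. Row $x$ has a nonzero Fourier coefficient
at the set $\{(v,x(v)):v\in H\}$, and every other row has coefficient $0$ there.
So the $Q^m$ rows are linearly independent.

Now fix $(\kappa,a)$. Put $H'=H\setminus B_\kappa$, and let
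$p_\kappa(Z')=p(Z'\cup Z_\kappa)$ for $Z'\subseteq H'$. On the rectangle,
\[
\Lambda[x,y]=\sum_{S\subseteq H'}\hat p_\kappa(S)\prod_{v\in S}(-1)^{y(v,x(v))},
\qquad
\hat p_\kappa(S)=\pm2^{-|H'|}\!\!\sum_{Z\text{ violates }\kappa}\!\!
\mu(Z)\,\theta_{H'\setminus S}(Z).
\]
By Claim~\ref{claim:zero}, $\hat p_\kappa(S)\ne0$ implies
$|H'\setminus S|\ge r-3$, and hence $|H\setminus S|\ge r-2$. The term for $S$
has at most $Q^{|S|}$ distinct rows. At most $m^t$ sets $S$ have
$|H\setminus S|=t$. So the rank on the rectangle is at most
\[
\sum_{t\ge r-2}m^tQ^{m-t}=Q^m\sum_{t\ge r-2}\ell^{-t}\le2Q^m\ell^{\,2-r}.
\qedhere
\]
\end{proof}

\subsection{Description of the transition systems}

We use the following states. Each has only the mark indicated.
\begin{itemize}
\item A call state $\mathit{root}$ and an acc state $\mathit{end}$.
\item For $v\in H$ and $q\in[Q]$, an unmarked state $\mathit{at}(v,q)$ and a
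call state $\mathit{in}(v,q)$.
\item For $v=(i,j,t)$ and $a\in[Q]^{B_v}$, a state $\mathit{rule}(v,a)$. It is
an ask state if $i>1$, and unmarked otherwise.
\end{itemize}
The following transitions are always present, where $v=(i,j,t)$:
\begin{align*}
\mathit{in}(v,q)&\to\mathit{at}(v,q),\\
\mathit{rule}(v,a)&\to\mathit{at}(v^-,a(v^-))&&\text{if }t>1,\\
\mathit{rule}(v,a)&\to\mathit{end}&&\text{if }t=1,\\
\mathit{rule}(v,a)&\to\mathit{in}(v^\downarrow,a(v^\downarrow))&&\text{if }i>1.
\end{align*}
Each pair $(\kappa,a)$ has one optional transition, its \emph{switch}:
\[
\mathit{at}(v,a(v))\to\mathit{rule}(v,a)\ \text{ for }\kappa=v,\qquad
\mathit{root}\to\mathit{at}(z,a(z))\ \text{ for }\kappa=\circ .
\]
There are no other transitions. For a row index $x$, the system $E_x$ has the
switch $(\kappa,a)$ iff $x$ extends $a$. For a column index $y$, the system
$E^y$ has the switch $(\kappa,a)$ iff \eqref{eq:off} fails. So a switch is
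present in $E_x$ and absent from $E^y$ exactly when $(x,y)$ lies in its
rectangle.

\begin{lemma}\label{lem:systems}
The state $\mathit{root}$ satisfies $\chi_h$ in every $E_x$ and in no $E^y$.
\end{lemma}

\begin{proof}
Consider $E_x$. We show by induction on $i$ that $\mathit{in}(v,x(v))$ satisfies
$\chi_i$ whenever $v$ is the end of a row of level $i$. From
$\mathit{at}(v,x(v))$, follow the row backwards through the at-states and
rule-states given by $x$, until $\mathit{end}$. This path contains no call
state. If $i=1$ it contains no ask state. If $i>1$, each of its ask states has a
successor $\mathit{in}(u,x(u))$ with $u$ the end of a row of level $i-1$, and
this successor satisfies $\chi_{i-1}$. So $(\ast)$ applies. Since
$\mathit{root}\to\mathit{at}(z,x(z))$, the same path for $v=z$ shows that
$\mathit{root}$ satisfies $\chi_h$.

Consider $E^y$. Call a state \emph{good} if it starts a path to $\mathit{end}$
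without call states, on which every ask state has a successor satisfying some
$\chi_i$. We show, by induction on $v$ in topological order, that if
$\mathit{at}(v,q)$ is good then $y(v,q)=1$. The path begins with a switch
$(v,a)$ that is present and has $a(v)=q$.
\begin{itemize}
\item If $v^-$ exists, the path continues to $\mathit{at}(v^-,a(v^-))$, which is
therefore good.
\item If $v^\downarrow$ exists, then $\mathit{rule}(v,a)$ is an ask state. Its
only call successor $\mathit{in}(v^\downarrow,a(v^\downarrow))$ must satisfy
some $\chi_i$. By $(\ast)$, the state $\mathit{at}(v^\downarrow,a(v^\downarrow))$
is good.
\end{itemize}
By the induction hypothesis, $y(u,a(u))=1$ for all $u\in\pred(v)$. As the switch
is present, \eqref{eq:off} fails, and so $y(v,q)=1$.

If $\mathit{root}$ satisfied $\chi_h$, some switch $(\circ,a)$ would be present
with $\mathit{at}(z,a(z))$ good. Then $y(z,a(z))=1$, which says that this switch
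is absent.
\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
\textbf{Upper bound.} Run the procedure of Section~\ref{sec:upper} on $\chi_h$,
over the $2k$ variables of $X\cup X'$, and stop at the calls on $\Phi$. A chain
of calls passes through $O(h)$ subexpressions of $\chi_h$, at most $h$ of which
are stars, and through $O(k)$ subexpressions of $\pi_\Phi$, none of which is a
star. So it has length $O(hk)$. Each call makes $2^{O(k)}$ further calls. Since
$\Phi$ occurs positively, all calls on $\Phi$ have the polarity `true'. The tree
of calls is thus a monotone formula for $f_{k,h}$ with $2^{O(hk^2)}$ leaves.

\textbf{Lower bound.} Let $g=\lfloor(k-3)/32\rfloor$. For large $k$ and
$h\le2^{k/66}$ we have $g\ge5$ and $h\le2^{g/2}$. Then $m\le\ell^3$ and
$Q\le\ell^4$, so the number of states used above is at most
$2+2mQ+mQ^3\le\ell^{16}\le2^{k-3}$. We can therefore identify them with distinct
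subsets of $X$ that carry the right marks, with $\mathit{root}=\{\call\}$.

Take a monotone switching network for $f_{k,h}$. Contract the wires labelled by
transitions that are always present, and delete those labelled by transitions
that are never present. Let $W$ be the set of remaining wires. Each is labelled
by a switch, and we orient each arbitrarily. By Lemma~\ref{lem:systems}, the
network accepts every $E_x$ and rejects every $E^y$.

For each $x$, choose a simple path from the first terminal to the second whose
switches are present in $E_x$. For $e\in W$, let $\alpha_e(x)$ be $1$, $-1$ or
$0$ according as this path uses $e$ forwards, backwards or not at all. For each
$y$, give the value $0$ to the nodes connected to the first terminal under
$E^y$, and the value $1$ to the others. Let $\beta_e(y)$ be the value at the
head of $e$ minus the value at its tail. Summing along the path gives
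\[
\sum_{e\in W}\alpha_e(x)\beta_e(y)=1\qquad\text{for all }x,y ,
\]
and therefore
\[
\Lambda=\sum_{e\in W}\mathrm{diag}(\alpha_e)\,\Lambda\,\mathrm{diag}(\beta_e).
\]
If $\alpha_e(x)\ne0$, the switch of $e$ is present in $E_x$. If
$\beta_e(y)\ne0$, it is absent from $E^y$. So the term for $e$ is obtained by
restricting $\Lambda$ to the rectangle of that switch and scaling rows and
columns. Lemma~\ref{lem:rank} now gives $Q^m\le|W|\cdot2Q^m\ell^{\,2-r}$, that
is,
\[
\log|W|\ge2g(hg-2)-1\ge hg^2=\Omega(hk^2).\qedhere
\]
\end{proof}

With $h=k$, the formula $\chi_h$ and the program $\pi_\Phi$ have $O(k)$ symbols
besides the black box, and the space is $\Theta(k^3)$. With $N=2^k$, the theorem
says that the CTL formula $\chi_h$, of length $O(h)$, needs monotone space
$\Omega(h\log^2N)$ on explicit structures with $N$ states, for
$h\le N^\varepsilon$.

\section{Conclusion}

We have given two limits on improving the PSPACE result of~\cite{BHST}. First,
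once a program may be named, model checking needs nearly cubic time on
deterministic multitape Turing machines and nearly quadratic time on
deterministic RAMs. The same holds for CTL over Boolean NuSMV models. Second,
the $k^2$ bits that divide and conquer spends on each nested star cannot be
saved by a monotone procedure that treats the transition relation as a black
box.

Both restrictions matter to our proofs. For formulas written in full, our time
bound $\Omega(Lk/\log k)$ is at most quadratic, and for $k=\Theta(L)$ it is
essentially the bound that follows from~\cite{Wil}. We prove no space lower
bound for procedures that are not monotone or that inspect the text of the named
program.

\end{document}
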